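\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\D{{\cal D}}
\def\K{{\cal K}}
\def\PP{{\cal P}}
\def\TT{{\cal T}}
\def\ERR{{\cal E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\Var{\mathop{\rm Var}}
\allowdisplaybreaks

\begin{document}

\title{Minimax bounds for testing lossless feature selection in regression under the modified Lipschitz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subvector $X_S$ of a $d$-dimensional feature vector $X$ is lossless for regression if the residual variances $L^*(S)$ and $L^*$, based on $X_S$ and $X$, are equal. Gy\"orfi, Linder and Walk tested this hypothesis consistently under the modified Lipschitz condition, and asked how the power of such tests depends on the sample size $n$ and on $d$. We study the smallest excess risk $L^*(S)-L^*$ that can be detected uniformly. Let $d\ge4$ and $1\le s=|S|<d$. Assume that $Y$ is bounded, that $X$ has an arbitrary unknown density, and that $\EXP[Y\mid X_S]$ and $\EXP[Y\mid X]-\EXP[Y\mid X_S]$ satisfy the modified Lipschitz condition. For $s\le4$ the minimax separation is of exact order $n^{-5/(2d+2)}$. For $s\ge5$ it is of order $n^{-2(s+1)/(s(d+1))}$, up to a factor $(\log n)^{8/(d+1)}$. For $d\ge5$ these rates are polynomially slower than the classical rate $n^{-4/(d+4)}$. Thus the modified Lipschitz condition, which leaves the rate of regression estimation unchanged, makes testing harder. The upper bounds are attained by a statistic based on triples of neighboring sample points, with no smoothing parameter.
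\end{abstract}

\section{Introduction}

This paper deals with the power of tests for lossless feature selection in nonparametric regression.

Let $X=(X^{(1)},\dots,X^{(d)})$ be a random feature vector and $Y$ a bounded label. Fix $S\subset\{1,\dots,d\}$ with $1\le s=|S|<d$, and put $\widehat X=X_S=(X^{(i)},i\in S)$. Introduce the functions
\[
m(x)=\EXP[\,Y\mid X=x],\qquad \widehat m(\widehat x)=\EXP[\,Y\mid\widehat X=\widehat x],\qquad f(x)=m(x)-\widehat m(\widehat x).
\]
The residual variances $L^*=\EXP[(Y-m(X))^2]$ and $L^*(S)=\EXP[(Y-\widehat m(\widehat X))^2]$ differ by the excess risk
\[
\Delta=L^*(S)-L^*=\EXP[f(X)^2].
\]
From $n$ independent copies of $(X,Y)$ one wants to test the null hypothesis $\Delta=0$, that is, the hypothesis that $X_S$ is lossless.

Gy\"orfi, Linder and Walk \cite{GLW}, building on Devroye et al.\ \cite{DGLW}, constructed a nearest-neighbor test with the threshold $\log n/\sqrt n$. They proved its consistency when $\widehat m$ satisfies the modified Lipschitz condition of Chaudhuri and Dasgupta \cite{CD} and D\"oring et al.\ \cite{DGW}, together with some moment conditions. The modified Lipschitz condition bounds the increments of a function by the probabilities of balls instead of their radii. At a fixed null distribution, the bound of \cite{GLW} on the Type I error depends on $d$ only through a constant. The power against alternatives with $\Delta\ge\delta$, as a function of $n$ and $d$, was left as a problem for future work.

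A uniform bound on the power requires some regularity of the function $f$ that is to be detected, and we impose the modified Lipschitz condition on $f$, too. This adds nothing under the null hypothesis, where $f=0$. For estimation, the condition behaves like the ordinary Lipschitz condition: the $k$-nearest-neighbor estimate has the usual $L_2$ error $O(n^{-2/(d+2)})$, see, e.g., Gy\"orfi et al.\ \cite{GPWW}. One may therefore expect the usual testing rate as well. For H\"older smoothness $\beta$ and a regular distribution of $X$, the critical value of $\Delta$ is $n^{-4\beta/(4\beta+d)}$, see Ingster and Sapatinas \cite{IS} for signal detection and Lundborg et al.\ \cite{LKSS} for the present hypothesis. For $\beta=1$ this is $n^{-4/(d+4)}$.

We show that this expectation fails for every $d\ge5$. If $d\ge4$ and $X$ has an arbitrary unknown density, then the minimax separation is of order
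\begin{equation}
\label{rates}
n^{-\frac{5}{2(d+1)}}\quad\text{for } s\le4,\qquad\qquad n^{-\frac{2(s+1)}{s(d+1)}}\quad\text{for } s\ge5,
\end{equation}
where the second rate is determined up to a factor $(\log n)^{8/(d+1)}$. In particular, no test escapes the curse of dimensionality on this class.

The exponents have the following interpretation. A signal of amplitude $h$ may change sign within sets of probability $h^d$. If the distribution of $X$ is spread over many scales, then two sample points in such a set carry no information, and three are needed. The observable effect is then $(nh^d)^2h^2$. It has to exceed both the sampling error $n^{-1/2}$ and the effect $n^{-2/s}$ that unresolved oscillations of $\widehat m$ can produce under the null hypothesis.

The closest earlier work in method is on two-sample testing. Diakonikolas, Kane and Nikishkin \cite{DKN} proved that order $k^{4/5}$ samples are necessary and sufficient to detect a constant discrepancy on $k$ unknown intervals of the real line. From their work we take the reduction to rank tests by Ramsey's theorem, the cancellation of two-point information, and the use of consecutive labels. Diakonikolas, Kane and Liu \cite{DKL} found the exponent $6/7$ for rectangles in dimension at least two, and used an Erd\H{o}s--Szekeres type argument for the upper bound. In our problem the one-dimensional, three-point behavior persists in higher dimensions. To prove this we refine the locality-sensitive orderings of Chan, Har-Peled and Jones \cite{CHJ} to partial orders that are compatible with Euclidean balls.

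Minimax rates for conditional independence, under other assumptions, are due to Canonne et al.\ \cite{CDKS} and Neykov et al.\ \cite{NBW}. The idea of hiding dependence in the fine structure of the conditioning variable underlies the impossibility theorems of Shah and Peters \cite{SP} and Sutherland \cite{Su}. Our lower bound for $s\ge5$ uses oscillations similar to those in \cite{Su}. Here smoothness keeps their frequency finite, so we combine them with Poisson moment matching in the spirit of Wu and Yang \cite{WY}.

Section~\ref{sec-lower} defines the model and states the lower bounds (Theorem~\ref{lower}). Section~\ref{sec-upper} introduces the test and bounds its errors (Theorem~\ref{upper}). It also states the inequality behind the power bound (Lemma~\ref{key}). The proofs are collected in Section~\ref{sec-proofs}.

\section{Lower bounds for lossless feature selection}
\label{sec-lower}

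Let $\mu$ and $\widehat\mu$ be the distributions of $X$ and $\widehat X$, and let $S_{x,r}$ be the closed Euclidean ball with center $x$ and radius $r$.

\begin{definition}[\cite{CD,DGW}]
Let $\nu$ be a probability measure on $\R^k$. A function $g$ satisfies the modified Lipschitz condition with respect to $\nu$, with constant $C^*$, if
\begin{equation}
\label{ML}
|g(x)-g(z)|\le C^*\nu(S_{x,\|x-z\|})^{1/k}
\end{equation}
for all $x,z$ in a set of $\nu$-measure one.
\end{definition}

In \cite{GLW}, inequality (\ref{ML}) is required for all $x,z\in\R^k$. The functions in our lower bounds have versions with this stronger property, so all results hold for either form of the definition.

Fix $C^*>0$. Let $\PP$ be the class of distributions of $(X,Y)$ such that $|Y|\le1$, $X$ has a density, and $\widehat m$ and $f$ satisfy (\ref{ML}) with respect to $\widehat\mu$ and $\mu$, respectively. The density serves only to exclude ties. A test $\varphi$ is a $[0,1]$-valued function of the i.i.d.\ sample $\D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ that gives the probability of rejection. Put
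\[
\ERR_n(\delta)=\inf_\varphi\Big\{\sup_{P\in\PP:\,\Delta=0}\EXP_P[\varphi]+\sup_{P\in\PP:\,\Delta\ge\delta}\EXP_P[1-\varphi]\Big\}.
\]
The minimax separation is $\delta_n^*=\inf\{\delta>0:\ERR_n(\delta)\le1/2\}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$, $s$ and $C^*$.

\begin{theorem}
\label{lower}
Let $d\ge4$ and $1\le s<d$.
\begin{itemize}
\item[\rm (a)] For every $\epsilon>0$ there is a $c>0$, depending also on $\epsilon$, such that
\[
\liminf_{n\to\infty}\ERR_n\big(c\,n^{-\frac{5}{2(d+1)}}\big)\ge1-\epsilon .
\]
\item[\rm (b)] If $s\ge5$, then there is a $c>0$ such that
\[
\lim_{n\to\infty}\ERR_n\Big(c\,n^{-\frac{2(s+1)}{s(d+1)}}(\log n)^{-\frac{8}{d+1}}\Big)=1 .
\]
\end{itemize}
Both statements remain true if $\PP$ is restricted to $\pm1$-valued $Y$ and $\|X\|\le3$.
\end{theorem}

\noindent\emph{Remarks:}
\begin{itemize}
\item[(i)] All distributions used for part (a) have $\widehat m=0$ and $m=f$. Hence (a) holds even if $\widehat m$ is known and $m$ is also required to satisfy (\ref{ML}).
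\item[(ii)] An estimate $\Delta_n$ of the excess risk can be turned into a test by comparing it with $\delta/2$. Thus every estimate satisfies $\sup_{P\in\PP}\EXP_P|\Delta_n-\Delta|\ge c\,n^{-5/(2d+2)}$ for large $n$. The dimension-free rate of \cite{GLW}, which concerns a fixed null distribution, has no uniform counterpart on $\PP$.
\end{itemize}

\section{A test based on triples of neighbors}
\label{sec-upper}

We first define finitely many orders on $\R^d$, which depend only on $d$. Let $D=5^{j_0}$ be the smallest power of $5$ with $D\ge30\sqrt d$. For $j\in\{0,\dots,j_0-1\}$ and $t\in\{1/4,3/4\}^d$, consider the system of cubes
\[
5^jD^i\big(z+t+[0,1)^d\big),\qquad i\in\Z,\ z\in\Z^d .
\]
Since $(D-1)t\in\Z^d$, each cube $Q$ is the union of $D^d$ cubes of the next smaller size. We call them its children and denote them by $Q_a$, where $a\in\{0,\dots,D-1\}^d$ is the position within $Q$. Two distinct points lie in a smallest common cube of the system, and in different children of it. We say that this cube \emph{separates} them.

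A \emph{type} $\tau$ consists of one of these systems, two positions $a,b$ with $\|a-b\|\ge2\sqrt d$, and a linear ordering of all positions in which $a$ immediately follows $b$. Let $\TT$ be the finite set of types. If $Q$ separates $x$ and $z$, write
\begin{align*}
x>_\tau z&\quad\text{if the child containing $x$ comes later than the child containing $z$,}\\
x\succ_\tau z&\quad\text{if $x\in Q_a$ and $z\in Q_b$.}
\end{align*}
Then $>_\tau$ is a lexicographic linear order, $x\succ_\tau z$ implies $x>_\tau z$, and all sets $Q$ and $Q_b\cup Q_a$ are intervals of $>_\tau$. Interchanging $a$ and $b$ and reversing the ordering of positions gives the \emph{reverse type}, for which both relations are reversed.

Let $n\ge6$, and suppose that three independent samples $\D_n,\D_n',\D_n''$ of size $n$ are given. Let $\widehat Y'(\widehat x)$ be the label of the nearest neighbor of $\widehat x$ among the subvectors $\widehat X'_1,\dots,\widehat X'_n$ of $\D_n'$. Define $\widehat Y''(\widehat x)$ from $\D_n''$ in the same way, and form the residuals
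\[
R_i'=Y_i-\widehat Y'(\widehat X_i),\qquad R_i''=Y_i-\widehat Y''(\widehat X_i).
\]
Let $i(1)$ and $i(2)$ be the indices of the first and second nearest neighbors of $X_i$ among the other feature vectors of $\D_n$. Put
\[
T_{n,0}=\frac1n\sum_{i=1}^nR'_{i(1)}R''_{i(2)},\qquad
T_{n,\tau}=\frac1n\sum_{(i,j,l)}R'_jR''_l\,\IND_{\{X_j\succ_\tau X_i,\ X_l\succ_\tau X_i\}},
\]
where the second sum runs over the $n-2$ triples $X_i<_\tau X_j<_\tau X_l$ that are consecutive when $X_1,\dots,X_n$ are sorted by $<_\tau$. The test statistic is
\[
T_n=T_{n,0}+\sum_{\tau\in\TT}T_{n,\tau},
\]
and the null hypothesis is rejected if $T_n$ exceeds a threshold $a_n$. Set
\[
b_n=n^{-1/2}+n^{-2/s}.
\]

\begin{theorem}
\label{upper}
Let $1\le s<d$. There is a constant $C$ such that the following hold for all $n\ge6$, all $a_n\ge Cb_n$ and all distributions in $\PP$.
\begin{itemize}
\item[\rm (a)] If $\Delta\ge C\max\{a_n,(a_n/n^2)^{1/(d+1)}\}$, then $\PROB\{T_n\le a_n\}\le C/(na_n^2)$.
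\item[\rm (b)] If $\Delta=0$, then $\PROB\{T_n>a_n\}\le C/(na_n^2)$.
\end{itemize}
\end{theorem}

For $d\ge4$ we have $b_n\le2n^{-2/d}$, and so $b_n\le2(b_n/n^2)^{1/(d+1)}$. Split the data into three parts and let $a_n$ be a large multiple of $b_n$. Together with Theorem~\ref{lower}, this gives the precise form of (\ref{rates}).

\begin{corollary}
Let $d\ge4$ and $1\le s<d$. For all large $n$, the minimax separation over $\PP$ satisfies
\begin{align*}
c\,n^{-\frac{5}{2(d+1)}}&\le\delta_n^*\le C\,n^{-\frac{5}{2(d+1)}}&&\text{if } s\le4,\\
c\,n^{-\frac{2(s+1)}{s(d+1)}}(\log n)^{-\frac8{d+1}}&\le\delta_n^*\le C\,n^{-\frac{2(s+1)}{s(d+1)}}&&\text{if } s\ge5.
\end{align*}
\end{corollary}

\noindent\emph{Remarks:}
\begin{itemize}
\item[(i)] If $s\le4<d$, the threshold $a_n=\log n/\sqrt n$ of \cite{GLW} can be used with $T_n$. It requires no knowledge of $C^*$. Both errors then tend to zero uniformly, at a separation within a factor $C(\log n)^{1/(d+1)}$ of the optimum.
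\item[(ii)] The number of types and the constants grow very quickly with $d$, so the test is mainly of theoretical interest. We do not determine the logarithmic factor for $s\ge5$ or the minimax separation for $d\le3$, and we do not treat the classification loss.
\end{itemize}

For a bounded measurable $g$, let $\K_0(g)$, $\K_\tau(g)$ and $\K(g)$ be the expectations of $T_{n,0}$, $T_{n,\tau}$ and $T_n$ when all $R_i'$ and $R_i''$ are replaced by $g(X_i)$. Write $\|g\|_\mu^2=\int g^2d\mu$. The main step in the proof of Theorem~\ref{upper} is the next lemma. It shows that $\K$ detects a signal even when the signal changes sign on sets of probability much less than $1/n$.

\begin{lemma}
\label{key}
Let $d\ge2$ and $n\ge6$, and let $\mu$ have a density. Then $\K$ is a nonnegative quadratic form, and every $f$ that satisfies (\ref{ML}) with respect to $\mu$ obeys
\[
\K(f)\ge c\min\big\{\|f\|_\mu^2,\ n^2\|f\|_\mu^{2d+2}\big\}.
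\]
\end{lemma}

\section{Proofs}
\label{sec-proofs}

\subsection{Some auxiliary lemmas}

\begin{lemma}
\label{radial}
Let $Z$ have a spherically symmetric distribution $\nu$ on $\R^k$. Assume that $\log\|Z\|$ has a density bounded by $1/M$, and let $F$ be the distribution function of $\|Z\|$. Let $\eta$ be a Lipschitz function on $[0,1]$ with $|\eta(t)-\eta(t')|\le\kappa|t-t'|^{1/k}$. If $M\ge M_0(\eta,\kappa,k)$, then $\eta(F(\|x\|))$ satisfies (\ref{ML}) on all of $\R^k$ with constant $C_k\kappa$, where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $u=|F(\|x\|)-F(\|z\|)|>0$. We claim that
\begin{equation}
\label{cap}
\nu(S_{x,\|x-z\|})\ge c_k\,u\min\{1,Mu\}^{k-1}.
\end{equation}
This is clear for $x=0$. Otherwise consider the radii $r>0$ between $\|x\|$ and $\|z\|$ with $|F(r)-F(\|z\|)|\ge u/2$. They have probability $u/2$. Each of them satisfies $|\log r-\log\|z\||\ge Mu/2$, and therefore
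\[
\big|r-\|z\|\big|\ge r(1-e^{-Mu/2})\ge r\min\{1,Mu\}/3 .
\]
The ball with center $rx/\|x\|$ and radius $|r-\|z\||$ is contained in $S_{x,\|x-z\|}$. It covers a fraction at least $2c_k\min\{1,Mu\}^{k-1}$ of the sphere of radius $r$, for a suitable $c_k>0$. This proves (\ref{cap}).

If $C_\eta$ is the Lipschitz constant of $\eta$, then the $k$th power of the increment of $\eta(F(\|\cdot\|))$ between $x$ and $z$ is at most $\min\{\kappa^ku,C_\eta^ku^k\}$. For large $M$ this is at most $\kappa^ku\min\{1,Mu\}^{k-1}$.
\end{proof}

\begin{lemma}
\label{poly}
Let $A\subset[0,b]$ be finite, and assume that every point of $[0,b]$ is within distance $b/(4j^2)$ of $A$. For each $t\in[0,b]$ there is a signed measure $\xi$ on $A$, of total variation at most $2$, such that $\int p\,d\xi=p(t)$ for all polynomials $p$ of degree at most $j$.
\end{lemma}

\begin{proof}
By Markov's inequality for polynomials, $\max_{[0,b]}|p'|\le(2j^2/b)\max_{[0,b]}|p|$. Hence $\max_{[0,b]}|p|\le2\max_A|p|$. Extend the functional $p|_A\mapsto p(t)$ to all functions on $A$ by the Hahn--Banach theorem.
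\end{proof}

We omit the subscript $\tau$ when the type is fixed. We will repeatedly use the following elementary fact:
\begin{equation}
\label{angle}
\text{if $\|v\|\le\|u\|$ and the angle of $u$ and $v$ is at most $\pi/3$, then $\|u-v\|\le\|u\|$.}
\end{equation}

\begin{lemma}
\label{orders}
\begin{itemize}
\item[\rm (a)] If $w\in Q_a$, $x\in Q'_a$, $z\in Q_b\cap Q'_b$ and $Q'\subseteq Q$, then $\|x-w\|\le\|z-w\|$.
\item[\rm (b)] The relation $\succ$ is a strict partial order. If $w\succ z$, $x\succ z$ and $x\not\succ w$, then $\|x-w\|\le\|z-w\|$.
\item[\rm (c)] Any $n_0=4^{|\TT|}+1$ distinct points contain a chain $w_1\succ_\tau\dots\succ_\tau w_5$ for some $\tau\in\TT$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $Q$ has side length $\rho$, then
\begin{equation}
\label{diff}
w-z=(\rho/D)(a-b+v)\quad\text{with }\|v\|\le\sqrt d.
\end{equation}
Thus $\|w-z\|$ is at least the diameter $\rho\sqrt d/D$ of a child of $Q$, and the angle of $w-z$ and $a-b$ is at most $\pi/6$. The first fact settles the case $Q'=Q$. Otherwise $Q'\subseteq Q_b$, so $\|x-z\|\le\|w-z\|$. The angle of $x-z$ and $a-b$ is also at most $\pi/6$, and (\ref{angle}) applies.

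(b) Let $w\succ x\succ z$, with separating cubes $Q$ for $w,x$ and $Q'$ for $x,z$. Since $x\in Q_b\cap Q_a'$, either $Q\subseteq Q'_a$ or $Q'\subseteq Q_b$. In both cases $w\succ z$.

For the second assertion, let $Q$ separate $w,z$ and let $Q'$ separate $x,z$. These cubes are nested. If $Q\subsetneq Q'$, then $w\in Q'_b$ and $x\succ w$. Hence $Q'\subseteq Q$, and (a) applies.

(c) We first show that any two points $w\ne z$ are comparable in some $\succ_\tau$. Take an integer power $\rho$ of $5$ with $2\|w-z\|<\rho\le10\|w-z\|$. In each coordinate, the closed interval between $w$ and $z$ misses $\rho(\Z+1/4)$ or $\rho(\Z+3/4)$. So both points lie in a cube of side $\rho$ of one of the systems. By (\ref{diff}), their positions satisfy $\|a-b\|\ge D/10-\sqrt d\ge2\sqrt d$, as required.

Now assign to each of the $n_0$ points the vector whose $\tau$th entry is the largest number of points in a $\succ_\tau$-chain descending from it. By comparability these vectors are distinct, so they cannot all lie in $\{1,2,3,4\}^{\TT}$.
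\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

We begin with a reduction to a problem about ranks. A \emph{model} is a triple $(\chi,\eta,\zeta)$ of Lipschitz functions from $[0,1]$ to $[-1/2,1/2]$ with $\chi\zeta=0$ and $\zeta(1)=0$. It describes a uniform random variable $U$ on $[0,1]$ and $\pm1$-valued random variables $V,Y$ with
\[
\EXP[\,V\mid U]=\chi(U),\qquad\EXP[\,Y\mid U,V]=\eta(U)+V\zeta(U).
\]
The model is \emph{admissible} if
\[
|\eta(t)-\eta(t')|\le\kappa|t-t'|^{1/s},\qquad|\zeta(t)-\zeta(t')|\le\kappa|t-t'|^{1/d},
\]
where $\kappa=\kappa(d,s,C^*)>0$ is the small constant fixed in the next proof. The \emph{word} $\omega$ of a sample is the sequence of its pairs $(V_i,Y_i)$, listed in increasing order of the $U_i$.

\begin{lemma}
\label{ramsey}
For every test $\varphi$ based on $n$ observations and every $\epsilon>0$, there is a function $\psi:\{-1,1\}^{2n}\to[0,1]$ with the following property. For each admissible model there is a $P\in\PP$, with $Y=\pm1$ and $\|X\|\le3$, such that
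\[
\Delta=\int_0^1\zeta(t)^2dt\qquad\text{and}\qquad\big|\EXP_P[\varphi]-\EXP[\psi(\omega)]\big|\le\epsilon,
\]
where $\omega$ is the word of $n$ independent observations from the model. If $\eta=0$, then $\widehat m=0$.
\end{lemma}

\begin{proof}
Let $l_1<\dots<l_M$ be negative integers, and let $\mathbf e$ be the unit vector of a coordinate outside $S$. Draw $(U,V)$ from the model, and independently draw $\Theta$ uniformly from the unit sphere of $\R^d$. Put
\begin{equation}
\label{embed}
I=\lceil MU\rceil,\quad U'=MU-I+1,\quad\rho=e^{l_I+U'},\quad X=2V\mathbf e+\rho\Theta .
\end{equation}
Then $X$ has a density, $\rho\le1$, and $\widehat X=\rho\widehat\Theta$. Let $F$ and $\widehat F$ be the distribution functions of $\rho$ and $\|\widehat X\|$, so that $F(\rho)=U$. Define $P$ by letting $Y=\pm1$ have conditional mean
\[
m(X)=\eta(\widehat F(\|\widehat X\|))+V\zeta(U).
\]
Since $\EXP[\,V\zeta(U)\mid U,\Theta]=\chi(U)\zeta(U)=0$, we obtain the versions
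\[
\widehat m(\widehat x)=\eta(\widehat F(\|\widehat x\|)),\qquad f(x)=\zeta(F(\|x-2\mathbf e\|))-\zeta(F(\|x+2\mathbf e\|)),
\]
and $\Delta=\int\zeta^2$.

Both $\log\rho$ and $\log\|\widehat X\|=\log\rho+\log\|\widehat\Theta\|$ have densities bounded by $1/M$. Moreover, for either sign, $\mu$ is at least $1/4$ times the distribution of $\pm2\mathbf e+\rho\Theta$. By Lemma~\ref{radial}, for large $M$ the functions $\widehat m$ and $f$ satisfy (\ref{ML}) everywhere, with constants $C_s\kappa$ and $8C_d\kappa$. We fix $\kappa$ so that both are at most $C^*$. Then $P\in\PP$.

It remains to choose the integers $l_i$. Let $A=\{j_1<\dots<j_n\}$ be a set of negative integers and $\omega=((v_i,y_i))_{i\le n}$ a word. Let $\Phi(A,\omega)$ be the expected value of $\varphi$ at a uniformly random permutation of the observations
\[
(2v_i\mathbf e+e^{j_i+U_i'}\Theta_i,\ y_i),\qquad i=1,\dots,n,
\]
with independent uniform $U_i'$ and $\Theta_i$. Color $A$ by the vector $(\lfloor2\Phi(A,\omega)/\epsilon\rfloor)_\omega$. Ramsey's theorem states that for any finite coloring of the $n$-element subsets of an infinite set, some infinite subset has all its $n$-element subsets of the same color. Hence there are an infinite set $\cal L$ of negative integers and a function $\psi$ such that $|\Phi(A,\omega)-\psi(\omega)|\le\epsilon/2$ for all $\omega$ and all $A\subset\cal L$. Neither depends on the model. We take $l_1,\dots,l_M$ from $\cal L$.

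The distribution function $G$ of $\log\rho$ has Lipschitz constant $1/M$, and $\widehat F(e^t)=\EXP[G(t-W)]$ with the integrable variable $W=\log\|\widehat\Theta\|$. Therefore
\[
\EXP\big|\widehat F(\|\widehat X\|)-U\big|\le2\EXP|W|/M .
\]
Consider the distribution of $(U,\Theta,V,Y)$ in which $\chi,\eta,\zeta$ are all evaluated at $I/M$. It is within $O(1/M)$ in total variation both of the distribution under $P$ and of the distribution under the model, uniformly in the $l_i$. Under this distribution $(U',\Theta)$ is independent of $(I,V,Y)$.

With probability at least $1-n^2/M$, the $n$ observed values of $I$ are distinct. Given these values, as a set, and the word $\omega$, the expectation of $\varphi$ is then $\Phi(A,\omega)$ for some $A\subset\cal L$. Taking $M$ large completes the proof.
\end{proof}

Next we build random models from blocks. Let $g(z)=z(1-z)(1-2z)$. On $[0,1]$ we have $|g|\le1/2$, $|g'|\le1$ and $\int g=0$. A block is an interval of length $\lambda\le1$ with an independent fair sign $\sigma$. In its local coordinate $z\in[0,1]$ it carries one of the following triples:
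\begin{align*}
\mathsf A(\lambda,\theta):&\quad\chi=\eta=0,\quad\zeta=\sigma\theta g(z);\\
\mathsf B(\lambda,\theta,J):&\quad\chi=\sigma g(z)\sin2\pi Jz,\quad\eta=2\theta\sin2\pi Jz,\quad\zeta=0 .
\end{align*}
Here $0\le\theta\le1/4$ and $J$ is a positive integer. All these functions vanish at both ends of the block.

Put a Poisson process of unit rate on a block, and mark its points by $(V,Y)$ according to the triple. A word $\omega=((v_i,y_i))_{i\le k}$ of length $k\ge1$ then has probability
\begin{equation}
\label{word}
\frac{e^{-\lambda}\lambda^k}{4^kk!}\,p_\omega(\theta)\quad\text{for }\mathsf A(\lambda,\theta),\qquad
\frac{e^{-\lambda}\lambda^k}{4^kk!}\,q_\omega(\theta,J)\quad\text{for }\mathsf B(\lambda,\theta,J).
\end{equation}
Here, with uniform order statistics $Z_1<\dots<Z_k$,
\begin{align*}
p_\omega(\theta)&=\EXP\prod_{i=1}^k\big(1+v_iy_i\sigma\theta g(Z_i)\big),\\
q_\omega(\theta,J)&=\EXP\prod_{i=1}^k\big(1+v_i\sigma g(Z_i)\sin2\pi JZ_i\big)\big(1+2y_i\theta\sin2\pi JZ_i\big).
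\end{align*}

\begin{lemma}
\label{words}
\begin{itemize}
\item[\rm (a)] $p_\omega$ is an even polynomial of degree at most $k-1$. It equals $1$ for $k\le2$, and $|p_\omega(\theta)-1|\le2^k\theta^2$ for all $k$.
\item[\rm (b)] On the positive integers $J$, $q_\omega(\theta,J)$ is a polynomial in $1/J$ of degree at most $4k$, with constant term $p_\omega(\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Averaging over $\sigma$ removes the odd powers. The coefficient of $\theta^j$ is at most $\binom kj$ in absolute value. That of $\theta^k$ is a multiple of $\EXP\prod_ig(Z_i)=(\int g)^k=0$.

(b) For fixed $\sigma$, the expectation is $k!$ times an iterated integral. Let ${\cal V}_r$ be the linear span of the functions
\[
(z,J)\mapsto J^{-\alpha}z^\beta e^{2\pi\mathrm ijJz},\qquad\alpha,\beta,j\in\Z,\quad\alpha,\beta\ge0,\quad\alpha+\beta\le r.
\]
Multiplication by the $i$th factor of the product maps ${\cal V}_r$ into ${\cal V}_{r+3}$. Integration from $0$ to $z$ maps ${\cal V}_r$ into ${\cal V}_{r+1}$, as integration by parts shows. The iterated integral is thus an element of ${\cal V}_{4k}$ evaluated at $z=1$, where all exponentials equal one.

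The constant term is the limit as $J\to\infty$. By the Riemann--Lebesgue lemma in $\R^k$, this limit is obtained by replacing each factor by its zero-frequency part, which is $1+v_iy_i\sigma\theta g(Z_i)$.
\end{proof}

Let $\Lambda$ be a finitely supported measure on the kinds of blocks, and write $[\,\cdot\,]$ for a unit mass. Take independent Poisson numbers of blocks with means given by $\Lambda$. Lay them end to end in uniformly random order on an interval $[0,\Sigma]$, and rescale this interval to $[0,1]$. The result is a random model. Let $\Gamma(\omega)$ be the integral of (\ref{word}) with respect to $\Lambda$.

We will use two measures $\Lambda_0,\Lambda_1$, each with $2n\le\EXP[\Sigma]\le16n$. Since $\Var(\Sigma)\le\EXP[\Sigma]$, we have $3n/2\le\Sigma\le17n$ with probability tending to one. Hence, with probability tending to one, a marked Poisson process of unit rate on $[0,\Sigma]$ has at least $n$ points. A random choice of $n$ of them is an i.i.d.\ sample from the model.

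The numbers of blocks showing the various nonempty words $\omega$ are independent Poisson variables with means $\Gamma(\omega)$. The word of the sample is generated from these numbers by a rule that does not depend on $\Lambda$: concatenate the words in random order and keep $n$ random letters. The two Poisson families have Hellinger affinity $e^{-\varrho_n^2/2}$, where
\[
\varrho_n^2=\sum_\omega\big(\sqrt{\Gamma_0(\omega)}-\sqrt{\Gamma_1(\omega)}\big)^2 .
\]
So the two distributions of the word of the sample are within $\varrho_n+o(1)$ in total variation.

Put $c_0=\kappa/34$. For a parameter $u>0$, define $h$ and $\lambda_*$ by $\lambda_*h=u$ and $h=c_0(\lambda_*/n)^{1/d}$. Equivalently,
\begin{equation}
\label{hl}
h^{d+1}=c_0^d\,u/n,\qquad\lambda_*^{d+1}=n(u/c_0)^d .
\end{equation}
Under $\Lambda_0$ we will have $\zeta=0$. Under $\Lambda_1$ the only blocks with $\zeta\ne0$ will be $\mathsf A(\lambda_*,h)$, and their expected number will be at least $n/\lambda_*$. With probability tending to one, we then have $\int\zeta^2\ge c_1h^2$, where $c_1=\int g^2/34$.

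To check admissibility, note that a function bounded by $\alpha$ and with Lipschitz constant $\alpha\beta$ has increments at most
\begin{equation}
\label{holder}
2\alpha\min\{1,\beta|t-t'|\}\le2\alpha\beta^{1/k}|t-t'|^{1/k}\qquad(k\ge1).
\end{equation}
On $\{\Sigma\le17n\}$ this applies to $\zeta$ with $\alpha=h$ and $\beta=17n/\lambda_*$, and gives the required bound on the increments of $\zeta$. Suppose that the required bound on $\eta$ also holds on this event. Apply Lemma~\ref{ramsey} with an arbitrarily small $\epsilon$, and average over the two random models. This yields
\begin{equation}
\label{lecam}
\ERR_n(c_1h^2)\ge1-\varrho_n-o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{lower}(a)]
Let $u=c_2n^{-1/4}$ with $0<c_2\le c_0$. Since $d\ge4$, (\ref{hl}) gives $\lambda_*\le1$. Take
\[
\Lambda_0=2n[\mathsf A(1,0)]+\frac n{\lambda_*}[\mathsf A(\lambda_*,0)],\qquad
\Lambda_1=2n[\mathsf A(1,0)]+\frac n{\lambda_*}[\mathsf A(\lambda_*,h)].
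\]
Here $\eta=0$ and $\EXP[\Sigma]=3n$. By Lemma~\ref{words}(a), $\Gamma_0$ and $\Gamma_1$ agree on words of length $k\le2$. For $k\ge3$,
\[
|\Gamma_1(\omega)-\Gamma_0(\omega)|\le\frac{n\lambda_*^22^kh^2}{4^kk!},\qquad\Gamma_0(\omega)\ge\frac{2n}{e\,4^kk!}.
\]
There are $4^k$ words of length $k$, and therefore
\[
\varrho_n^2\le\sum_\omega\frac{(\Gamma_1(\omega)-\Gamma_0(\omega))^2}{\Gamma_0(\omega)}\le\frac e2\,nu^4\sum_{k\ge3}\frac{4^k}{k!}\le e^5c_2^4 .
\]
Choose $c_2$ so that the right-hand side is at most $\epsilon^2$. By (\ref{hl}), $h^2$ is a constant multiple of $n^{-5/(2d+2)}$, and (\ref{lecam}) proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}(b)]
Let $\ell=\lceil\log n\rceil$, $N=64\ell^2$ and $u=n^{-1/s}\ell^{-4}$. Since $s<d$, we have $\lambda_*\to0$.

Apply Lemma~\ref{poly} twice with $j=4\ell$. First take the set $\{1/N,2/N,\dots,1\}\subset[0,1]$ of values of $\lambda$, with $t=\lambda_*$. Then take the set $\{1/J:N\le J\le N^2\}\subset[0,1/N]$, with $t=0$. The product of the two measures is a signed measure $\xi=\xi^+-\xi^-$ on pairs $(\lambda,J)$, of total variation at most $4$.

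By Lemma~\ref{words}(a), $\lambda^{k-1}p_\omega(u/\lambda)$ is a polynomial in $\lambda$ of degree at most $k-1$. Integrating first over $J$, using Lemma~\ref{words}(b), and then over $\lambda$, we get
\begin{equation}
\label{match}
\int\lambda^{k-1}q_\omega(u/\lambda,J)\,d\xi=\lambda_*^{k-1}p_\omega(h)\qquad\text{for }1\le k\le\ell .
\end{equation}
Take
\begin{align*}
\Lambda_0&=2n[\mathsf A(1,0)]+n\int\frac{e^\lambda}{\lambda}[\mathsf B(\lambda,u/\lambda,J)]\,d\xi^+,\\
\Lambda_1&=2n[\mathsf A(1,0)]+n\int\frac{e^\lambda}{\lambda}[\mathsf B(\lambda,u/\lambda,J)]\,d\xi^-+n\frac{e^{\lambda_*}}{\lambda_*}[\mathsf A(\lambda_*,h)].
\end{align*}
Then $2n\le\EXP[\Sigma]\le(2+5e)n\le16n$. By (\ref{word}) and (\ref{match}), $\Gamma_0$ and $\Gamma_1$ agree on all words of length at most $\ell$. Hence
\[
\varrho_n^2\le\sum_\omega|\Gamma_0(\omega)-\Gamma_1(\omega)|\le5n\sum_{k>\ell}\frac1{k!}\to0 .
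\]

On $\{\Sigma\le17n\}$, inequality (\ref{holder}) applies to $\eta$ with $\alpha=2uN\to0$ and $\beta=34\pi nN^3$. Since
\[
2\alpha\beta^{1/s}=O\big(\ell^{-2+6/s}\big)\to0,
\]
the models are admissible on this event for large $n$. By (\ref{hl}), $h^2$ is a constant multiple of $(n^{-1-1/s}\ell^{-4})^{2/(d+1)}$, and (\ref{lecam}) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

For $0<p<1$, let
\[
B_w=\{z:\mu(S_{w,\|w-z\|})\le p\}.
\]
This is a closed ball about $w$ of probability $p$. Call a measurable set $A$ \emph{linked} if, for any $w,w'\in A$, either $w'\in B_w$ or $w\in B_{w'}$. For such a set $\mu(A)^2\le2p\mu(A)$, that is, $\mu(A)\le2p$.

Cover $\R^d$ by $\gamma_d$ cones $\cal C$ with vertex $0$, in each of which all angles are at most $\pi/3$. By (\ref{angle}), the sets $\{w\in y+{\cal C}:y\in B_w\}$ are linked. This gives a form of Stone's lemma \cite{St}:
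\begin{equation}
\label{stone}
\mu\{w:y\in B_w\}\le2\gamma_dp\qquad\text{for every }y .
\end{equation}

For a fixed type, put $H(x)=\mu\{z:z<x\}$. The variable $H(X)$ is uniform on $[0,1]$, since by symmetry its $k$th moment is $1/(k+1)$. The reverse type has $1-H$ in place of $H$.

Points that are close in terms of balls need not be close in terms of $H$. The next lemma controls this difficulty.

\begin{lemma}
\label{except}
Let $p\le1/(2n)$. For each type there is a set $E_\tau$ with $\mu(E_\tau)\le8np$ and the following property. If $w\succ x\succ z$, $z\in B_w$ and $w\notin E_\tau$, then
\[
H(w)-H(x)\le1/n\qquad\text{or}\qquad H(x)-H(z)\le1/n .
\]
\end{lemma}

\begin{proof}
Choose points $y_1,\dots,y_{4n}$ with $(j-1)/(4n)<H(y_j)<j/(4n)$. The cubes that separate two of them are the branching nodes of a tree with $4n$ leaves, so there are fewer than $4n$ such cubes. For each such cube $Q^*$, let
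\[
E(Q^*)=\{w:\ B_w\cap Q^*\ne\emptyset,\text{ and }w\in Q_a\text{ for some $Q$ with }Q^*\subseteq Q_b\}.
\]
This set is linked. Indeed, the cubes $Q$ and $Q'$ belonging to two of its points $w$ and $w'$ are nested, say $Q'\subseteq Q$. Lemma~\ref{orders}(a), with $z\in B_w\cap Q^*$, gives $w'\in B_w$. The union $E_\tau$ of the sets $E(Q^*)$ therefore has probability at most $8np$.

Let $w\succ x\succ z$ and $z\in B_w$, and assume that both differences exceed $1/n$. We show that $w\in E_\tau$. Let $Q$ separate $w,x$ and let $Q'$ separate $x,z$. Since cubes are intervals, the oscillation of $H$ on a cube is at most its probability.

If $Q\subseteq Q'_a$, then Lemma~\ref{orders}(a) gives $Q'_a\subseteq B_w$. Then $H(w)-H(x)\le p$, a contradiction. Thus $Q'\subseteq Q_b$, and the same lemma gives $Q_a\cup Q'_a\subseteq B_w$. In particular, $Q_a$ and $Q'_a$ have probability at most $p$.

There are chosen points $y,y'$ with
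\[
H(x)<H(y)<H(w)-p,\qquad H(z)<H(y')<H(x)-p,
\]
because both intervals are longer than $1/(2n)$. The point $y$ lies in the interval $Q_b\cup Q_a$ but not in $Q_a$, so $y\in Q_b$. Likewise $y'\in Q'_b$. Also $y\notin Q'_b$, since $y>x$. Hence the cube $Q^*$ separating $y$ and $y'$ satisfies $Q'\subseteq Q^*\subseteq Q_b$. As $x\in B_w\cap Q^*$, we get $w\in E(Q^*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
\emph{Step 1: nonnegativity.} Let $B$ be the ball about $X_1$ that reaches its third nearest neighbor. Given $B$, the first two neighbors, taken in random order, are i.i.d.\ with distribution $\mu(\cdot\mid B)$. Thus
\[
\K_0(g)=\EXP\Big[\Big(\frac1{\mu(B)}\int_Bg\,d\mu\Big)^2\Big]\ge0 .
\]
Given $X_1$, the variable $\mu(B)$ has mean $3/n$, so it is at most $6/n$ with probability at least $1/2$. With $h_0=C^*(6/n)^{1/d}$, condition (\ref{ML}) yields
\begin{equation}
\label{K0}
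\K_0(f)\ge\frac12\int(|f|-h_0)_+^2\,d\mu .
\end{equation}

For a fixed type, three points are consecutive if none of the other $n-3$ points falls between the lowest and the highest. Hence
\[
\K_\tau(g)=\binom{n-1}2\iiint_{x\succ w,\,z\succ w}g(x)g(z)\big(1-\max\{H(x),H(z)\}+H(w)\big)^{n-3}d\mu^3 .
\]
Let $\beta(v)=(n-3)(1-v)^{n-4}\IND_{\{0\le v\le1\}}$, so that $(1-v)^{n-3}=\int_v^\infty\beta$ on $[0,1]$. Put
\[
G_t(w)=\int_{\{x\succ w,\ H(x)\le t\}}g\,d\mu,\qquad\Psi(w)=\int_\R\beta(t-H(w))\,G_t(w)^2\,dt .
\]
By Fubini's theorem,
\begin{equation}
\label{Kt}
\K_\tau(g)=\binom{n-1}2\int\Psi\,d\mu\ge0 .
\end{equation}

\emph{Step 2: a bound in terms of chains.} Take $g=f$, fix $0<p\le1/(2n)$, and put $h=C^*p^{1/d}$. Call a pair $(w,z)$ \emph{short} for the type $\tau$ if $w\succ z$, $z\in B_w$ and $H(w)-H(z)\le1/n$. Define
\[
I(w,z)=\mu\{x:w\succ x\succ z\},\qquad N_\tau(w)=\int_{\{z:\,(w,z)\text{ short}\}}I(w,z)\,\mu(dz).
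\]

Let $(w,z)$ be short and $H(w)\le t\le H(w)+1/n$. By transitivity, $G_t(z)-G_t(w)$ is the integral of $f$ over
\[
\{x:\ x\succ z,\ x\not\succ w,\ H(x)\le t\}.
\]
This set contains $\{x:w\succ x\succ z\}$, and by Lemma~\ref{orders}(b) it is contained in $B_w$. For almost every $w$ we have $|f-f(w)|\le h$ almost everywhere on $B_w$, so
\[
|G_t(z)-G_t(w)|\ge I(w,z)(|f(w)|-h)_+ .
\]
Since $\beta\ge n/15$ on $[0,2/n]$, integration over these $t$ gives
\[
\Psi(w)+\Psi(z)\ge\frac1{30}I(w,z)^2(|f(w)|-h)_+^2 .
\]
Integrate over all short pairs. By (\ref{stone}), the left-hand side contributes at most $(1+2\gamma_d)p\int\Psi\,d\mu$. On the right, the Cauchy--Schwarz inequality bounds the integral of $I(w,z)^2$ in $z$ from below by $N_\tau(w)^2/p$. With (\ref{Kt}) we obtain
\begin{equation}
\label{chain}
\K_\tau(f)\ge c\,\frac{n^2}{p^2}\int N_\tau^2\,(|f|-h)_+^2\,d\mu .
\end{equation}

\emph{Step 3: there are enough chains.} Let $N=\sum_\tau N_\tau$ and $E=\bigcup_\tau E_\tau$. Put
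\[
\epsilon=(16\gamma_d^2n_0^3)^{-1},\qquad W=\{w\notin E:N(w)<\epsilon p^2\}.
\]
We claim that on $W$ the bound (\ref{stone}) improves to
\begin{equation}
\label{thin}
\mu\{w\in W:y\in B_w\}\le p/4\qquad\text{for every }y .
\end{equation}

Fix a cone $\cal C$, and suppose that the linked set $A=\{w\in W\cap(y+{\cal C}):y\in B_w\}$ has positive probability. Draw $n_0$ independent points from $\mu(\cdot\mid A)$. By Lemma~\ref{orders}(c), they almost surely contain a chain $w_1\succ\dots\succ w_5$ of some type. Since $A$ is linked, we may assume $w_5\in B_{w_1}$, passing to the reverse type if necessary.

Apply Lemma~\ref{except} to $w_1\succ w_3\succ w_5$. For one of the chains $w_1,w_2,w_3$ and $w_3,w_4,w_5$, the values of $H$ at the two ends differ by at most $1/n$. Reversing the type again if necessary, we find three of the points with $w\succ x\succ z$ and $(w,z)$ short. A union bound over ordered triples and types gives
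\[
1\le\frac{n_0^3}{\mu(A)^3}\int_AN\,d\mu\le\frac{n_0^3\,\epsilon p^2}{\mu(A)^2}.
\]
Thus $\mu(A)\le p/(4\gamma_d)$, and summing over the cones proves (\ref{thin}).

\emph{Step 4: conclusion.} For almost every $w$ we have $f(w)^2\le(2/p)\int_{B_w}f^2d\mu+2h^2$. By (\ref{thin}) and Fubini's theorem,
\[
\int_Wf^2d\mu\le\frac12\|f\|_\mu^2+2h^2 .
\]
By (\ref{K0}), Lemma~\ref{except} and the inequality $np\le(np)^{2/d}$,
\[
\int_Ef^2d\mu\le4\K_0(f)+2h_0^2\mu(E)\le4\K_0(f)+Cp^{2/d}.
\]
Outside $W\cup E$ we have $\sum_\tau N_\tau^2\ge\epsilon^2p^4/|\TT|$, so (\ref{chain}) gives
\[
\int_{(W\cup E)^c}f^2d\mu\le\frac{C}{(np)^2}\sum_\tau\K_\tau(f)+2h^2 .
\]
Adding the three bounds, we get, for all $0<p\le1/(2n)$,
\[
\|f\|_\mu^2\le C_1\big((np)^{-2}\K(f)+p^{2/d}\big)
\]
with a constant $C_1=C_1(d,C^*)$. If $\|f\|_\mu>0$, choose $p=\min\{1/(2n),(\|f\|_\mu^2/(2C_1))^{d/2}\}$. Then $\K(f)\ge(np)^2\|f\|_\mu^2/(2C_1)$, which proves the lemma.
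\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We first compute the mean. Let $g(x)=\widehat m(\widehat x)-\EXP[\widehat Y'(\widehat x)]$. The ball about $\widehat x$ that reaches its nearest neighbor has expected probability $1/(n+1)$. By (\ref{ML}) and Jensen's inequality, $|g|\le C^*n^{-1/s}$ almost everywhere, and so
\begin{equation}
\label{bias}
\K(g)\le(|\TT|+1)(C^*)^2n^{-2/s}.
\end{equation}
The two residuals use independent auxiliary samples, as in the cross-fitting of Newey and Robins \cite{NR}. Given $X_1,\dots,X_n$, the variables $R'_j$ and $R''_l$ with $j\ne l$ are therefore independent, with means $(f+g)(X_j)$ and $(f+g)(X_l)$. Hence
\begin{equation}
\label{mean}
\EXP[\,T_n\,]=\K(f+g).
\end{equation}

Next we show that
\begin{equation}
\label{var}
\Var(T_n)\le C/n .
\end{equation}
By the Efron--Stein inequality \cite[Theorem 3.1]{BLM}, it suffices to show that replacing one of the $3n$ observations by an independent copy changes $nT_n$ by a variable with bounded second moment.

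Every summand of $nT_n$ is at most $4$ in absolute value. By (\ref{angle}), a sample point is almost surely among the two nearest neighbors of at most $2\gamma_d$ others. Deleting or inserting a point destroys or creates at most five consecutive triples of each type. So replacing an observation of $\D_n$ changes $nT_n$ by at most a constant.

Replacing the first observation of $\D_n'$ changes only those $R_i'$ for which the old or the new point is the nearest neighbor of $\widehat X_i$. Each $R_i'$ occurs in at most $2\gamma_d+|\TT|$ summands. It is thus enough to bound $\EXP[M^2]$, where $M$ is the number of points $\widehat X_i$ whose nearest neighbor is $\widehat X_1'$.

Let $U_i$ be the $\widehat\mu$-probability of the ball about $\widehat X_i$ that reaches $\widehat X_1'$. Conditioning on $\widehat X'_1$ and applying (\ref{stone}) to $\widehat\mu$, we get $\PROB\{\max(U_1,U_2)\le u\}\le(2\gamma_su)^2$. Since $\EXP[M]=1$,
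\begin{align*}
\EXP[M^2]&\le1+n^2\,\EXP\big[(1-\max(U_1,U_2))^{n-1}\big]\\
&\le1+n^2\int_0^1(n-1)(1-u)^{n-2}(2\gamma_su)^2du\le1+8\gamma_s^2 .
\end{align*}
The other observations of $\D'_n$ and $\D_n''$ are treated in the same way, and (\ref{var}) follows.

Since $\K$ is a nonnegative quadratic form, $\K(f+g)\ge\K(f)/2-\K(g)$. Lemma~\ref{key}, (\ref{bias}) and (\ref{mean}) therefore give
\[
\EXP[\,T_n\,]\ge c\min\{\Delta,n^2\Delta^{d+1}\}-Cn^{-2/s}.
\]
Let the constant in the theorem be large enough. Under the assumption of part (a), we then have $\EXP[\,T_n\,]\ge2a_n$. Under the assumption of part (b), $f=0$ and $\EXP[\,T_n\,]=\K(g)\le a_n/2$. In both cases Chebyshev's inequality and (\ref{var}) complete the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CDKS} C.~L. Canonne, I.~Diakonikolas, D.~M. Kane and A.~Stewart. Testing conditional independence of discrete distributions. In \emph{Proc.\ STOC}, 2018. arXiv:1711.11560.

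\bibitem{CHJ} T.~M. Chan, S.~Har-Peled and M.~Jones. On locality-sensitive orderings and their applications. \emph{SIAM J. Comput.}, 49, 2020. arXiv:1809.11147.

\bibitem{CD} K.~Chaudhuri and S.~Dasgupta. Rates of convergence for nearest neighbor classification. In \emph{Advances in Neural Information Processing Systems 27}, 2014.

\bibitem{DGLW} L.~Devroye, L.~Gy\"orfi, G.~Lugosi and H.~Walk. A nearest neighbor estimate of the residual variance. \emph{Electron.\ J. Stat.}, 12, 2018.

\bibitem{DKL} I.~Diakonikolas, D.~M. Kane and S.~Liu. Testing closeness of multivariate distributions via Ramsey theory. arXiv:2311.13154, 2023.

\bibitem{DKN} I.~Diakonikolas, D.~M. Kane and V.~Nikishkin. Optimal algorithms and lower bounds for testing closeness of structured distributions. In \emph{Proc.\ FOCS}, 2015. arXiv:1508.05538.

\bibitem{DGW} M.~D\"oring, L.~Gy\"orfi and H.~Walk. Rate of convergence of $k$-nearest-neighbor classification rule. \emph{J. Mach.\ Learn.\ Res.}, 18, 2018.

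\bibitem{GLW} L.~Gy\"orfi, T.~Linder and H.~Walk. Distribution-free tests for lossless feature selection in classification and regression. arXiv preprint, 2023.

\bibitem{GPWW} L.~Gy\"orfi, V.~G. Pestov, H.~Walk and R.~Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

\bibitem{IS} Yu.~I. Ingster and T.~Sapatinas. Minimax goodness-of-fit testing in multivariate nonparametric regression. arXiv:0910.0936, 2009.

\bibitem{LKSS} A.~R. Lundborg, I.~Kim, R.~D. Shah and R.~J. Samworth. The projected covariance measure for assumption-lean variable significance testing. \emph{Ann.\ Statist.}, 52, 2024. arXiv:2211.02039.

\bibitem{NR} W.~K. Newey and J.~M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv preprint, 2018.

\bibitem{NBW} M.~Neykov, S.~Balakrishnan and L.~Wasserman. Minimax optimal conditional independence testing. \emph{Ann.\ Statist.}, 49, 2021. arXiv:2001.03039.

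\bibitem{SP} R.~D. Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann.\ Statist.}, 48, 2020.

\bibitem{St} C.~J. Stone. Consistent nonparametric regression. \emph{Ann.\ Statist.}, 5, 1977.

\bibitem{Su} D.~J. Sutherland. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.

\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans.\ Inform.\ Theory}, 62, 2016.

\end{thebibliography}

\end{document}
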